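# Storage Capacity of a Neuron with Binary Weights and Binary Inputs

Claude

*Autonomous unpublished manuscript*

A neuron with $N$ weights in $\{1,-1\}$ and no threshold can realize every dichotomy of at most $N$ inputs. Let $C(N)$ be the number attained by the best choice of inputs in $\{1,-1\}^N$, also known as the VC dimension of the Ising perceptron. The known general construction gives about $N/2$. We show that $C(N)/N$ converges, characterize the limit by a family of finite problems about real half-spaces, and prove that the limit is at least $9/10$. We also show that binary inputs whose matrix has norm $O(\sqrt N)$, such as complete polynomial expansions, fall short of $N$ by a fixed fraction. Whether the limit equals 1 remains open.

## 1 Introduction

A memory specified by $N$ bits cannot store more than $N$ arbitrary bits. This paper asks how much of that allowance can be used by the simplest such memory, a single linear discriminant function with one bit per weight.

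Call the inputs $x^1,\dots,x^M\in\{1,-1\}^N$ *shattered* if for every $y\in\{1,-1\}^M$ there is a $w\in\{1,-1\}^N$ with

$$y_m\,(w\cdot x^m)>0,\qquad m=1,\dots,M. \tag{1}$$

The capacity $C(N)$ is the largest size of a shattered set. A binary threshold amounts to one more weight, since negating an input does not affect shattering.

### 1.1 Weight levels and storage capacity

Abu-Mostafa and Psaltis [1, Section 2, Theorem 1] bound the capacity of a one-output memory with $D$ parameters of $K$ levels by $D\log_2K$. In our setting this reads

$$C(N)\le N. \tag{2}$$

They ask how much weight resolution a large memory needs, and quote a statistical capacity of $N$ for binary weights. They also name the complete polynomial expansion as a memory that meets their bound.

With real inputs, the unit vectors $e_j$ give equality in Eq. 2. The nearest binary substitute is $x^j=2e_j-\mathbf 1$, for which

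$$w\cdot x^j=2w_j-\sum_i w_i. \tag{3}$$

Each input reads off one weight, provided the last term can be cancelled. An adjustable real threshold would cancel it. Without one, the obvious remedy is to spend half of the weights on balancing the other half.

Mertens and Engel [2] proved a lower bound of $N/2+O(1)$ and judged that the capacity is probably larger. Mertens [3] found values well above $N/2$ for $N\le31$ by enumeration over inputs derived from Hadamard matrices. His data were irregular enough to suggest that there is no well-defined asymptotic behavior. To our knowledge, no asymptotic lower bound $cN$ with $c>1/2$ has been proved.

Much more is known when both the inputs and the dichotomy are random. Krauth and Mézard [4] predicted a capacity of about $0.833N$. Kim and Roche [5] and Talagrand [6] proved an upper bound $(1-c)N$. For random orthogonal inputs, Shinzato and Kabashima [7] estimated about $0.94N$.

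### 1.2 Results

Our first result removes the requirement that the inputs be binary. All that survives of it is one linear constraint on the weights.

**Definition.** An *$(n,b)$-module* is a list of real affine functions $h_1,\dots,h_b$ on $\mathbb R^n$ with the following property. For every $y\in\{1,-1\}^b$ there is a $u\in\{1,-1\}^n$ such that

$$\sum_j u_j\le0\qquad\text{and}\qquad y_i\,h_i(u)>0\quad(i=1,\dots,b). \tag{4}$$

**Theorem 1** *The limit $\alpha=\lim_{N\to\infty}C(N)/N$ exists and equals the supremum of $b/n$ over all $(n,b)$-modules.*

**Theorem 2** *There is a $(10,9)$-module. Hence $C(N)\ge(9/10-o(1))N$.*

Thus suitably chosen binary inputs admit every dichotomy at a load where random inputs are predicted to admit almost none. The inputs we construct are very close to one another. The last result shows that strong correlations are necessary for approaching Eq. 2. We write $\|X\|$ for the largest singular value of a matrix $X$, and fix any convention $\operatorname{sgn}0\in\{1,0,-1\}$.

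**Theorem 3** *For every $\lambda\ge1$ there is a $c>0$ such that the following holds for large $N$. Let $X$ be an $M\times N$ matrix with entries $\pm1$, where $M\le N$ and $\|X\|\le\lambda\sqrt N$. Then $\operatorname{sgn}(Xw)$ takes at most $2^{(1-c)N}$ values as $w$ ranges over $\{1,-1\}^N$.*

This is a deterministic counterpart of the upper bounds in [5,6].

Section 2 proves Theorem 1 and section 3 proves Theorem 2. Section 4 explains Theorem 3 and applies it to higher order memories. Its proof is in the appendix.

## 2 From real modules to binary inputs

We would like to place many copies of a module side by side. There are two obstacles. A binary input cannot ignore the weights of the other copies, and it cannot apply coefficients other than $\pm1$ to its own copy.

The first obstacle is removed by making the sum of all weights nearly zero. For this we use Knuth's device [8] of complementing a prefix of suitable length. The second is removed by placing the copies on a grid. A line through a point $t$, with $t$ deleted, carries the full line sum minus the weight at $t$. Using several such lines multiplies the weight at $t$, at the price of some unwanted line sums. We begin by showing that these can be cancelled cheaply.

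### 2.1 Shared correction weights

One correction of size $R$ requires on the order of $R$ binary weights. However, $k$ corrections can share on the order of $\sqrt k\,R$ weights. This is an elementary instance of a Kashin representation (see [9]).

**Lemma 4** *Let $k$ be odd, let $R\ge1$, and put $c_k=4(k+1)2^k$. For some $s\le7\sqrt k\,R+c_k$ there are vectors $E^0,E^1,\dots,E^k\in\{1,-1\}^s$ with the following property. For any integers $r_1,\dots,r_k\in[-R,R]$ there is a $z\in\{1,-1\}^s$ with*

$$z\cdot E^0=0,\qquad z\cdot E^\nu=4r_\nu\quad(\nu=1,\dots,k).$$

*Proof:* Let $\xi$ be uniform on $\{1,-1\}^k$ and put $\mu=\mathbb E|\xi_1+\dots+\xi_k|/k$. The sum has second moment $k$ and fourth moment at most $3k^2$, so Hölder's inequality gives $\mu\ge1/\sqrt{3k}$.

Let $\rho\in\{1,-1\}^k$ be a random vector with $\mathbb E\rho_\nu=r_\nu/R$, and define $f(\xi)=\mathbb E_\rho\operatorname{sgn}(\xi\cdot\rho)\in[-1,1]$. By symmetry, $\mathbb E_\xi[\xi_\nu\operatorname{sgn}(\xi\cdot\rho)]=\mu\rho_\nu$ for each fixed $\rho$. Therefore

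$$r_\nu=\sum_{\xi}\xi_\nu\,\frac{Rf(\xi)}{\mu2^k}.$$

Round each fraction to a nearest integer $n_\xi$. This gives

$$r_\nu=\sum_\xi\xi_\nu n_\xi+n'_\nu,\qquad |n_\xi|\le\Big\lceil\frac{R}{\mu2^k}\Big\rceil,\qquad |n'_\nu|\le2^{k-1}, \tag{5}$$

where the $n'_\nu$ are integers.

An integer $p\in[-\Gamma,\Gamma]$ can be stored in $4\Gamma$ weights by writing, twice, a string of $2\Gamma$ signs with sum $2p$. An input that is constant on each of the two strings obtains $4p$, $-4p$ or $0$, according as its constants are $(1,1)$, $(-1,-1)$ or $(1,-1)$.

Store all the integers of Eq. 5 in this way. Let $E^\nu$ apply to them the coefficients in Eq. 5, and let $E^0$ apply zero to all of them. These vectors do not depend on $r_1,\dots,r_k$. Their length is at most $4(R/\mu+2^k+k2^{k-1})\le7\sqrt k\,R+c_k$. ∎

We call such a group of $s$ weights a *pool of range $R$*.

### 2.2 Proof of Theorem 1

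Let $\alpha$ denote the supremum in the theorem. Counting shows that $\alpha\le1$.

Suppose $x^1,\dots,x^M$ are shattered. Negating a coordinate in all the inputs preserves this, so we may assume $x^M=\mathbf 1$. The label $y_M=-1$ then forces $\sum_jw_j<0$. Hence the remaining inputs form an $(N,M-1)$-module, and

$$C(N)\le\alpha N+1. \tag{6}$$

It remains to show that $\liminf C(N)/N\ge b/n$ for any given $(n,b)$-module.

Write $h_i(u)=a_i\cdot u+\theta_i$, with $a_i=(a_{ij})_{j\le n}$. Eq. 4 involves finitely many strict inequalities. After a perturbation and a scaling, we may assume that the $a_{ij}$ are integers and the $\theta_i$ are even integers. Let the integer $A\ge1$ bound all their absolute values. Write $a_{ij}=s_{ij}|a_{ij}|$ with $s_{ij}=\pm1$.

*The weights.* Fix an odd number $k$ and an even number $q$. A *line* of the grid $\{1,\dots,q\}^A$ is a set of $q$ points that agree outside one coordinate. That coordinate is its direction $d(\ell)$. The line through $t$ in direction $d$ is denoted by $\ell_d(t)$.

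A *block* $g$ has $nq^A$ data weights $u_{g,t,j}$, where $t$ is a grid point and $1\le j\le n$. The vector $u_{g,t}$ belongs to one copy of the module. Blocks are grouped in *batches* of $k$. For each $i\le b$, a batch also receives

- one pool of range $nq^A$, indexed by $i$;
- one pool of range $nq$ for each line $\ell$, indexed by $(i,\ell)$.

There are $Aq^{A-1}$ lines. By Lemma 4, a batch uses at most $kq^A(n+\delta)$ weights, where

$$\delta=b(A+1)\Big(\frac{7n}{\sqrt k}+\frac{c_k}{q}\Big). \tag{7}$$

Given $N$, take as many batches as possible while leaving at least $nq^A$ weights unused. We call these the *spare* weights.

*The inputs.* There is one input $x^{g,t,i}$ for each block $g$, grid point $t$ and $i\le b$. Suppose $g$ is the $\nu$-th block of its batch. The entries are as follows.

1. On the data weights of all other blocks, and on the spare weights, the entry is $1$.
2. On $u_{g,t',j}$ the entry is $-s_{ij}$ if $t'\in\ell_d(t)\setminus\{t\}$ for some $d\le|a_{ij}|$. Otherwise it is $s_{ij}$.
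3. On the pools of its own batch indexed by $i$ and by $(i,\ell_1(t)),\dots,(i,\ell_A(t))$, the input is $E^\nu$. On every other pool it is $E^0$.

*Storing a dichotomy.* Let $y_{g,t}\in\{1,-1\}^b$ be the labels prescribed for the inputs $x^{g,t,1},\dots,x^{g,t,b}$. Each block will be in a mode $\sigma_g=\pm1$. In mode $1$, let $u_{g,t}$ be a solution of Eq. 4 for $y_{g,t}$. In mode $-1$, let it be the negative of a solution for $-y_{g,t}$. In both cases,

$$a_i\cdot u_{g,t}+\sigma_g\theta_i\ \text{ is a nonzero integer with the sign prescribed for }x^{g,t,i}. \tag{8}$$

Let $\Sigma$ be the sum of all data weights. It is at most zero when all blocks are in mode $1$, and at least zero when all are in mode $-1$. Switching one block changes it by at most $2nq^A$. If we switch the blocks one at a time, we therefore reach a stage with $|\Sigma|\le nq^A$. Fix these modes. Then set the spare weights so that their sum plus $\Sigma$ is a number $\varepsilon\in\{-1,0,1\}$.

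Define the block sums and line sums

$$P_{g,j}=\sum_tu_{g,t,j},\qquad S_{g,\ell,j}=\sum_{t\in\ell}u_{g,t,j}.$$

They are even because $q$ is even. The sets $\ell_d(t)\setminus\{t\}$ are disjoint for different $d$. So the data weights and spare weights contribute to $w\cdot x^{g,t,i}$ the amount

$$\begin{aligned}
&\varepsilon-\sum_jP_{g,j}+\sum_js_{ij}\Big(P_{g,j}-2\sum_{d\le|a_{ij}|}\big(S_{g,\ell_d(t),j}-u_{g,t,j}\big)\Big)\\
&\quad=\varepsilon+2a_i\cdot u_{g,t}-\sum_j(1-s_{ij})P_{g,j}-2\sum_{d=1}^A\ \sum_{j:\,|a_{ij}|\ge d}s_{ij}S_{g,\ell_d(t),j}.
\end{aligned} \tag{9}$$

Put

$$r(g,i)=\frac14\Big(2\sigma_g\theta_i+\sum_j(1-s_{ij})P_{g,j}\Big),\qquad r(g,i,\ell)=\frac12\sum_{j:\,|a_{ij}|\ge d(\ell)}s_{ij}S_{g,\ell,j}.$$

Both are integers. Since $A\le q^A$, we have $|r(g,i)|\le nq^A$ and $|r(g,i,\ell)|\le nq$.

In each batch, use Lemma 4 to load pool $i$ with the $k$ numbers $r(g,i)$, and pool $(i,\ell)$ with the $k$ numbers $r(g,i,\ell)$. The pools then contribute $4r(g,i)+4\sum_dr(g,i,\ell_d(t))$. Adding this to Eq. 9 gives

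$$w\cdot x^{g,t,i}=\varepsilon+2\,(a_i\cdot u_{g,t}+\sigma_g\theta_i).$$

By Eq. 8 this is nonzero and has the prescribed sign. Hence the inputs are shattered.

*The count.* Each batch provides $kq^Ab$ inputs, and the number of spare weights is bounded independently of $N$. Thus

$$\liminf_{N\to\infty}\frac{C(N)}N\ge\frac b{n+\delta}.$$

By Eq. 7, $\delta$ can be made arbitrarily small by taking first $k$ and then $q$ large. ∎

## 3 Nine bits in ten weights

*Example:* The function $h_1(u)=u_1$ is a $(2,1)$-module, since we can take $u_2=-1$. This recovers the ratio $1/2$.

To do better, we divide the weights into pairs. A pair of opposite weights contributes nothing to the sum in Eq. 4, so only the pairs of equal weights need attention. With real coefficients, each such pair can read the next one around a circle, skipping the opposite pairs in between. This provides a second encoding in which the sum of the paired weights is reversed. One further weight selects the encoding.

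*Proof of Theorem 2:* The ten coordinates are $u_0$, a switch $s$, and four pairs $(p_i,p'_i)$, with $i$ taken modulo 4. Put

$$v_i=\frac{p_i+p'_i}2,\qquad d_i=\frac{p_i-p'_i}2.$$

One of these is $\pm1$ and the other is zero. Call pair $i$ *active* if $v_i\neq0$. The *successor* of an active pair $i$ is the first active pair among $i+1,i+2,i+3$, if there is one. Define

$$f_i=15v_i+8(1+s)-(8v_{i+1}+4v_{i+2}+2v_{i+3}). \tag{10}$$

The nine affine functions are

$$u_0,\qquad f_i+31d_i,\qquad f_i-31d_i\qquad(i=1,\dots,4). \tag{11}$$

The last bracket in Eq. 10 is at most 14 in absolute value. If pair $i$ is inactive, then $|f_i|\le30$, and its two functions have the signs $(d_i,-d_i)$. If it is active, both functions equal $f_i$, and their sign is given by two rules.

(a) If $s=-1$, the sign is $v_i$.

(b) If $s=1$, the sign is negative exactly when $v_i=-1$ and pair $i$ has a successor $j$ with $v_j=1$. Otherwise it is positive.

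Rule (a) holds because $15>14$. For (b), note that $v_i=1$ gives $f_i\ge17$, while $v_i=-1$ makes $f_i$ equal to 1 minus the last bracket. That bracket is at least 2 if the successor has value $1$, at most $-2$ if it has value $-1$, and zero if there is no successor.

Now prescribe nine signs. Set $u_0$ as required. Whenever the two signs of a pair differ, make the pair inactive and choose $d_i$ accordingly. Make all other pairs active. Suppose $k_+$ of these are to be positive and $k_-$ negative. The sum of the ten coordinates is $2\sum_iv_i+s+u_0$.

1. Assume $k_+\le k_-$. Take $s=-1$, and give each active $v_i$ its prescribed sign. Rule (a) gives the right signs, and the sum is $2(k_+-k_-)-1+u_0\le0$.

2. Assume $k_+>k_-$. Since $k_++k_-\le4$, we have $k_-\le1$. Take $s=1$. If one pair is to be negative, set $v_j=1$ at its successor. Set $v_i=-1$ at all other active pairs. Distinct active pairs have distinct successors, so rule (b) gives the right signs. Here $\sum_iv_i=k_--k_+\le-1$, and the sum is at most $-2+1+1=0$.

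Thus Eq. 4 holds in both cases. The bound on $C(N)$ follows from Theorem 1. ∎

## 4 Nearly orthogonal inputs

The reason for Theorem 3 can be described without estimates. Given labels $y$, form the weights $X^ty/\sqrt N$ that the outer product rule would assign. If $y$ is uniformly random, each of these is a normalized sum of independent signs, and is close to Gaussian.

Suppose instead that $y=\operatorname{sgn}(Xw)$ for a uniformly random $w$. Then the $j$-th outer product weight behaves like $\gamma w_j$ plus a term independent of $w_j$, for some $\gamma>0$. The characteristic function of such a sum vanishes at $\pi/(2\gamma)$, whereas that of a Gaussian vanishes nowhere. This gives a test that separates typical dichotomies from those produced by typical weights. The bound on $\|X\|$ makes both kinds of exception exponentially rare.

The complete polynomial expansion of $n$ binary variables consists of all $L=2^n$ multilinear monomials. The $L$ expanded vectors are orthogonal [1, Section 2, Theorem 2], so Theorem 3 applies with $M=N=L$ and $\lambda=1$.

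**Corollary 5** *There is a $c>0$ such that, for large $n$, at most a fraction $2^{-c2^n}$ of the Boolean functions on $\{1,-1\}^n$ are signs of multilinear polynomials whose $2^n$ coefficients all equal $\pm1$.*

In particular, the complete expansion does not meet the bound of [1] with the weight levels $\pm1$.

## 5 Conclusion

The capacity of a neuron with binary weights and binary inputs is $(\alpha+o(1))N$, where

$$\frac9{10}\le\alpha\le1.$$

We have not determined $\alpha$, and we have no reason to think that $9/10$ is its value. Any better finite module would raise the lower bound. Theorem 3 gives no upper bound on $\alpha$, since it does not cover strongly correlated inputs. The construction of section 2 is asymptotic, and needs very large $N$ before its overhead becomes small.

## APPENDIX

This appendix contains the proof of Theorem 3. Probabilities refer to the uniform distribution on the relevant cube, and vector norms are Euclidean.

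**Lemma 6** *Let $f:\{1,-1\}^n\to\mathbb R$ satisfy $|f(w)-f(w')|\le\Lambda\|w-w'\|/\sqrt n$. For each $\eta>0$ we have $\Pr(|f-\mathbb Ef|>\eta)\le e^{-cn}$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $\eta$ and $\Lambda$.*

*Proof:* We use the following standard inequality [10]. If a set contains at least half of the cube, then the fraction of points at Hamming distance at least $\rho n$ from it is at most $2e^{-\rho^2n/2}$.

Apply this to the sets where $f$ is at most, and at least, a median $f_0$. Changing at most $\rho n$ coordinates changes $f$ by at most $2\Lambda\sqrt\rho$. Hence

$$\Pr\big(|f-f_0|>2\Lambda\sqrt\rho\big)\le4e^{-\rho^2n/2}\qquad(\rho>0).$$

Integration gives $|\mathbb Ef-f_0|=O(\Lambda n^{-1/4})$, and the lemma follows. ∎

*Proof of Theorem 3:* There are at most $2^M$ sign vectors without zeros, and we shall take $c\le1/5$. Since $3^{N/2}\le2^{4N/5}$, the claim is trivial for $M<N/2$ under every convention for $\operatorname{sgn}0$. So assume $N/2\le M\le N$. Put

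$$U=X/\sqrt N,\qquad\eta=e^{-25}/4.$$

We first treat the conventions $\operatorname{sgn}0=\pm1$. Fix $\epsilon$ with $0<\epsilon\le\eta^2/(588\lambda^2)$. Choose a smooth nondecreasing function $\phi$ that agrees with the sign function outside $(-\epsilon,\epsilon)$. Let $G$ be a standard Gaussian variable, and define

$$\gamma=\frac MN\,\mathbb E\phi'(G),\qquad t=\frac\pi{2\gamma}.$$

The integral of $\phi'$ is 2, and the Gaussian density exceeds $0.24$ on $[-1,1]$. Hence $\gamma\ge0.24$ and $t<7$. Our test is

$$T(y)=\frac1N\sum_{j=1}^N\cos\big(t\,(U^ty)_j\big),\qquad y\in\mathbb R^M,$$

where $U^t$ is the transpose. It satisfies

$$|T(y)-T(y')|\le7\lambda\|y-y'\|/\sqrt N. \tag{12}$$

All constants and rates of convergence below depend only on $\lambda$ and $\epsilon$.

1. *Typical dichotomies.* For uniform $y\in\{1,-1\}^M$ and large $N$,

$$\mathbb ET(y)=\cos^M(t/\sqrt N)\ge\cos^N(7/\sqrt N)\ge4\eta.$$

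By Lemma 6 and Eq. 12, at most $2^Me^{-c_1M}$ dichotomies have $T(y)<3\eta$. Here $c_1>0$ depends only on $\lambda$.

2. *Typical weights.* For uniform $w$, let $h=Uw$ and apply $\phi$ coordinatewise. Let $\psi$ equal 1 on $[-\epsilon,\epsilon]$, vanish outside $[-2\epsilon,2\epsilon]$, and be linear on the two remaining intervals. Define

$$F(w)=T(\phi(h)),\qquad D(w)=\frac1N\sum_m\phi'(h_m),\qquad Q(w)=\frac1N\sum_m\psi(h_m).$$

All three functions satisfy the hypothesis of Lemma 6, because $\|U\|\le\lambda$. Each $h_m$ is a normalized sum of $N$ independent signs. The central limit theorem gives $\mathbb ED=\gamma+o(1)$, and $\mathbb EQ\le2\epsilon$ for large $N$. Since $D$ is bounded, Lemma 6 also gives $\mathbb E|D-\gamma|=o(1)$.

Fix $j$. Every function of $w$ is affine in $w_j$, so we can write

$$(U^t\phi(h))_j=Z_j+w_j\Delta_j,$$

where $Z_j$ and $\Delta_j$ do not depend on $w_j$. With $\tilde h_m=h_m-U_{mj}w_j$, we have

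$$\Delta_j=\frac12\sum_mU_{mj}\big(\phi(\tilde h_m+U_{mj})-\phi(\tilde h_m-U_{mj})\big).$$

As $U_{mj}^2=1/N$, the mean value theorem gives $|\Delta_j-D|\le2\max|\phi''|/\sqrt N$. Average first over $w_j$ and use $\cos(t\gamma)=0$. We obtain

$$\big|\mathbb E\cos(tZ_j+tw_j\Delta_j)\big|=\big|\mathbb E[\cos(tZ_j)\cos(t\Delta_j)]\big|\le7\,\mathbb E|\Delta_j-\gamma|=o(1),$$

uniformly in $j$. Thus $\mathbb EF=o(1)$. By Lemma 6, all but at most $2^Ne^{-c_2N}$ weight vectors satisfy

$$F(w)\le\eta\qquad\text{and}\qquad Q(w)\le3\epsilon. \tag{13}$$

3. *Comparison.* Suppose $w$ satisfies Eq. 13, and let $y\in\{1,-1\}^M$ agree with $\operatorname{sgn}h$ wherever $h_m\ne0$. Then $y$ differs from $\phi(h)$ in at most $3\epsilon N$ coordinates, and by at most 2 in each. By Eq. 12,

$$T(y)\le\eta+14\lambda\sqrt{3\epsilon}\le2\eta.$$

So $y$ is one of the exceptions of step 1. For $\operatorname{sgn}0=\pm1$, the number of values of $\operatorname{sgn}(Xw)$ is therefore at most

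$$2^Me^{-c_1M}+2^Ne^{-c_2N}. \tag{14}$$

For $\operatorname{sgn}0=0$, we must also specify the at most $3\epsilon N$ zero coordinates. If $\epsilon$ is small enough in terms of $c_1$, this multiplies the first term of Eq. 14 by at most $e^{c_1N/4}$. Since $N/2\le M\le N$, in each case the total is at most $2^{(1-c)N}$ for a suitable $c>0$ and large $N$. ∎
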